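# A Short Proof of Consistency for Low-Order Conditional Independence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The 0-1 graph joins two variables when their correlation and all their first-order partial correlations are non-zero. Wille & Bühlmann (2005) stated that this graph can be estimated consistently from $n$ observations of $p=o(n^{s/2})$ variables with bounded moments of order $4s$, where $s\ge1/2$. Their proof rests on Rosenthal's inequality and is valid for $s\ge1$.

Here, we prove consistency from one elementary bound on the exponential function and two applications of Markov's inequality. The argument allows $p=o(n^{2s-1})$, which includes the original statement for all $s\ge2/3$. An example shows that this growth rate is sharp and that the original statement is false for $1/2\le s<2/3$. We also derive from a single matrix identity that the 0-1 graph of a Gaussian forest equals its full conditional independence graph.

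## Introduction

In gene expression studies, there are usually too few observations to condition on all other genes at once. One remedy is to condition on at most one gene at a time (Magwene & Kim, 2004; de la Fuente *et al.*, 2004). The resulting graph is called the 0-1 graph (de Campos & Huete, 2000). Extensions to larger conditioning sets were studied by Castelo & Roverato (2006) and Malouche (2009).

Wille & Bühlmann (2005) gave two justifications for this approach. The first is that the 0-1 graph can be estimated consistently in high dimensions without any sparsity assumption (their Propositions 4–6). We regard this as their main theorem. The second is that the 0-1 graph is closely related to the full conditional independence graph, and equals it for Gaussian forests (their Propositions 1–2 and Corollary 1). We prove both. Our numbering and corrections refer to their manuscript of July 24, 2005.

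The difficulty in the consistency theorem is to control about $p^2$ sample covariances simultaneously. Two approaches are common. One bounds a high moment of each sample covariance, using Rosenthal's inequality or a similar estimate (Wille & Bühlmann, 2005; Ravikumar *et al.*, 2011). The other splits the variables into bounded and unbounded parts, estimates the resulting bias, and applies Bernstein's inequality (Cai *et al.*, 2011; Xue *et al.*, 2012). General maximal inequalities under moment assumptions are given by Basu & Kuchibhotla (2025) and Chang (2026). These methods also yield rates of convergence, which the theorem does not require.

We instead apply Markov's inequality to a product of capped exponentials. The data are not split, so there is no bias to estimate, and no inequality for sums of independent variables is quoted. The ideas behind this have well-known sources. Combining an exponential bound with a separate bound on the largest summand is the method of Fuk & Nagaev (1971), whose inequalities could also be used to obtain our growth rate. Dominating a modified exponential by $1+x+\mathrm{const}\cdot|x|^a$ is the device of Catoni (2012) for $a=2$; see Chen *et al.* (2020) for $1<a<2$. Our contribution is the short, self-contained proof that results from combining them, together with the exact range of $s$ in which the original theorem holds.

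In the next sections, we define the graphs, state the results and present the example. The proofs of the propositions are in the Appendix.

## Graphical Gaussian models and 0-1 graphs

Let $\mathbf X=(X_1,\ldots,X_p)$ have mean $\mu$ and covariance matrix $\Sigma$. For distinct $i,j,k$, the correlations and first-order partial correlations are

$$\rho_{ij}=\frac{\Sigma_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}},\qquad 
\omega_{ij|k}=\frac{\rho_{ij}-\rho_{ik}\rho_{jk}}{\sqrt{(1-\rho_{ik}^2)(1-\rho_{jk}^2)}}. \tag{1}$$

**Definition 1 (0-1 graph)** *The graph $G_{0-1}$ on $\{1,\ldots,p\}$ has as edges the pairs $i\ne j$ with $\phi_{ij}>0$, where*

$$\phi_{ij}=\min\big(\{|\rho_{ij}|\}\cup\{|\omega_{ij|k}|;\ k\ne i,j\}\big). \tag{2}$$

This definition does not require normality. If $\mathbf X$ is Gaussian with positive definite $\Sigma$, we write $\Omega=\Sigma^{-1}$. The full conditional independence graph $G$ then has as edges the pairs $i\neq j$ with $\Omega_{ij}\ne0$.

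A possibly empty set $S$ of vertices other than $i,j$ *separates* $i$ and $j$ if it meets every path between them in $G$. The distribution is *faithful* if $X_i$ and $X_j$ are conditionally independent given $\mathbf X_S$ only when $S$ separates $i$ and $j$.

### Some rigorous properties

**Proposition 1** *Let $\mathbf X$ be Gaussian with positive definite covariance matrix.*

*(a) If the distribution is faithful, then $G\subseteq G_{0-1}$.*

*(b) If every non-adjacent pair in $G$ is separated by a set of at most one vertex, then $G_{0-1}\subseteq G$.*

*(c) If $G$ is a forest, then $G_{0-1}=G$.*

Part (a) is immediate from the definitions. Wille & Bühlmann (2005) deduce (b) from the global Markov property, and (c) from the theorem of Becker *et al.* (2000) that Gaussian trees are faithful. We obtain both from identity (3) in the Appendix. It is a special case of the path expansion of Jones & West (2005), which Malouche & Rajaratnam (2009) used for covariance trees. The case needed here can be read off directly from the product of a matrix and its inverse.

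## Estimation from data

For each $n$, let $\mathbf X_1,\ldots,\mathbf X_n$ be independent copies of a vector $\mathbf X$ whose distribution and dimension $p=p_n$ may depend on $n$. We suppress this dependence in the notation and put

$$\hat\mu=\frac1n\sum_{r=1}^n\mathbf X_r,\qquad 
\hat\Sigma=\frac1n\sum_{r=1}^n(\mathbf X_r-\hat\mu)(\mathbf X_r-\hat\mu)^T.$$

Substituting $\hat\Sigma$ into (1) and (2) gives $\hat\rho_{ij}$, $\hat\omega_{ij|k}$ and $\hat\phi_{ij}$, with undefined ratios set to zero. The estimate $\hat G_{0-1}(K)$ joins $i$ and $j$ when $\hat\phi_{ij}>K$. Wille & Bühlmann (2005) use a signed version of $\phi_{ij}$. Their threshold has to be applied to its absolute value, since negatively correlated pairs would otherwise be missed.

### Asymptotic consistency for many variables

We use the assumptions of the original theorem.

(A1) $\sup_{n,j}\mathbb E|X_j|^{4s}<\infty$ for some $s\ge1/2$.

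(A2) $\inf_{n,j}\Sigma_{jj}>0$ and $\sup_{n,\,i\ne j}|\rho_{ij}|<1$.

(A3) There is a $c>0$, independent of $n$, such that every non-zero $\rho_{ij}$ and every non-zero $\omega_{ij|k}$ has absolute value at least $c$.

**Proposition 2** *Assume (A1). Suppose that $s>1/2$ and $p=o(n^{2s-1})$, or that $\mathbf X$ is Gaussian and $\log(p)/n\to0$. Then*

$$\max_j|\hat\mu_j-\mu_j|=o_P(1),\qquad \max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|=o_P(1).$$

The consistency theorem follows by continuity.

**Proposition 3** *Under the conditions of Proposition 2 and (A2),*

$$\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|=o_P(1),\qquad 
\max_{i,j,k\text{ distinct}}|\hat\omega_{ij|k}-\omega_{ij|k}|=o_P(1).$$

*If (A3) holds as well, then for every fixed $K\in(0,c)$,*

$$\mathbb P[\hat G_{0-1}(K)=G_{0-1}]\to1\quad(n\to\infty).$$

Since $s/2\le2s-1$ exactly when $s\ge2/3$, the original condition $p=o(n^{s/2})$ is covered for all these $s$. For Gaussian data, it is covered for every $s$. The gain can be considerable: with eight bounded moments, the condition $p=o(n)$ is replaced by $p=o(n^3)$.

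Two parts of the original statements are false and are therefore not reproduced. First, the error of the mean is stated there as $o_P(n^{-3s/2})$. This fails for a single standard normal variable, whose sample mean has order $n^{-1/2}$. The original argument gives $o_P(1)$, and nothing more is used later.

Second, the range $1/2\le s<2/3$ has to be excluded. The original proof bounds the absolute moment of order $2s$ of a centered average by $O(n^{-s})$, which in general requires $s\ge1$. Proposition 2 closes this gap for $2/3\le s<1$. The next example shows that it cannot be closed below $2/3$.

### An example at the critical dimension

We use the familiar construction of a rare, very large observation.

**Example 1:** Fix $s\ge1/2$ and let $p=\lceil n^{2s-1}\rceil+3$. Let $Z_1,\ldots,Z_p$ be symmetric random signs such that $\mathbb E Z_1Z_2=1/4$ and $(Z_1,Z_2),Z_3,\ldots,Z_p$ are independent. Let $B$ be Bernoulli with mean $1/n$. Let $\mathbf V$ be uniform on the vectors $\pm e_u\pm e_w$, $3\le u<w\le p$, where $e_u$ denotes a coordinate vector. Take $\mathbf Z,B,\mathbf V$ independent and set

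$$\mathbf X=\mathbf Z+\sqrt n\,B\,\mathbf V.$$

Assumption (A1) holds because

$$\mathbb E|\sqrt nBV_j|^{4s}\le\frac{2n^{2s-1}}{p-2}\le2.$$

The added term has a diagonal covariance matrix and vanishes in coordinates 1 and 2. The only non-zero coefficients in (1) are therefore $\rho_{12}=\omega_{12|k}=1/4$. Thus (A2) and (A3) hold, and $G_{0-1}$ has the single edge $\{1,2\}$.

With probability $\frac14(1-1/n)^{n-1}\to1/(4e)$, exactly one observation $r$ has $B_r=1$, and its vector $\mathbf V_r$ has the form $v=e_u+e_w$. On this event,

$$\hat\Sigma=\hat\Sigma^{Z}+(1-n^{-1})vv^T+n^{-1/2}\big[(\mathbf Z_r-\bar{\mathbf Z})v^T+v(\mathbf Z_r-\bar{\mathbf Z})^T\big],$$

where $\bar{\mathbf Z}$ and $\hat\Sigma^Z$ are the sample mean and covariance of $\mathbf Z_1,\ldots,\mathbf Z_n$. The entries of the last term are at most $4/\sqrt n$ in absolute value. Since $\mathbf Z$ has bounded coordinates, Proposition 2 applies to it with an arbitrarily large moment exponent. Hence all entries of $\hat\Sigma$ are uniformly within $o_P(1)$ of those of $\mathrm{Cov}(\mathbf Z)+vv^T$. The latter matrix is the identity apart from the blocks

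$$\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix}\text{ on }\{1,2\},\qquad 
\begin{pmatrix}2&1\\1&2\end{pmatrix}\text{ on }\{u,w\}.$$

By the continuity argument in the proof of Proposition 3, we have on this event

$$\hat\Sigma_{uw}=1+o_P(1),\quad \hat\rho_{uw}=\tfrac12+o_P(1),\quad 
\hat\phi_{uw}=\tfrac12+o_P(1),\quad \hat\phi_{12}=\tfrac14+o_P(1).$$

As $\Sigma_{uw}=0$, neither the sample covariances nor the sample correlations are uniformly consistent. Moreover, with probability at least $1/(4e)-o(1)$, every threshold that retains the true edge $\{1,2\}$ also retains the false edge $\{u,w\}$. This includes thresholds chosen from the data. It also applies to the signed version of $\hat\phi$, since all the limits above are positive.

The condition $p=o(n^{2s-1})$ therefore cannot be weakened to $p=O(n^{2s-1})$. For $1/2\le s<2/3$, the example has $p=o(n^{s/2})$ and so contradicts Propositions 4–6 of Wille & Bühlmann (2005).

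## Conclusions

Consistency of the estimated 0-1 graph needs no tail inequality beyond Markov's. The proof also shows what limits the dimension. The number of pairs of variables is harmless as long as it is polynomial in $n$. What matters is that none of the $np$ centered measurements reaches the order $\sqrt n$. Under (A1), this is guaranteed by $p=o(n^{2s-1})$, and Example 1 shows that one observation of that size can create a false edge.

## Appendix

**Proof of Proposition 1:** The pair $i,j$ is an edge of $G_{0-1}$ exactly when $\mathrm{Cov}(X_i,X_j\mid\mathbf X_S)\ne0$ for all $S$ with $|S|\le1$ and $i,j\notin S$. Adjacent vertices cannot be separated, which gives (a).

Now suppose that $i,j\notin S$ and that $S$ meets every path from $i$ to $j$ other than the edge $\{i,j\}$, if present. Let $\Omega'$ be $\Omega$ with the rows and columns in $S$ deleted. Fixing $\mathbf x_S$ in the Gaussian density shows that $\Gamma=(\Omega')^{-1}$ is the conditional covariance matrix given $\mathbf X_S$.

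Let $A$ be the component of $i$ after removing $S$ and the edge $\{i,j\}$ from $G$. Then $j\notin A$, and $\Omega_{ij}$ is the only entry of $\Omega'$ with row in $A$ and column outside $A$ that can be non-zero. Rows $A$ of column $j$ in $\Omega'\Gamma=I$ thus read $\Omega_{AA}\Gamma_{Aj}+\Omega_{ij}\Gamma_{jj}e_i=0$, so that

$$\Gamma_{ij}=-\big((\Omega_{AA})^{-1}\big)_{ii}\,\Gamma_{jj}\,\Omega_{ij}. \tag{3}$$

Both diagonal entries are positive. Hence $\Gamma_{ij}=0$ if and only if $\Omega_{ij}=0$.

Taking $S$ to be a separator with $|S|\le1$ proves (b). A forest satisfies the hypothesis of (b), because a non-adjacent pair is separated by the empty set or by an inner vertex of its unique path. An edge of a forest is the only path between its endpoints, so (3) applies to it for every $S$, and the edge belongs to $G_{0-1}$. This proves (c). □

**Proof of Proposition 2:** Centering preserves (A1) and the estimation errors, so assume $\mu=0$. Put $X_0=1$ and consider the $2(p+1)^2$ variables

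$$Y=\pm(X_iX_j-\mathbb EX_iX_j),\qquad 0\le i,j\le p.$$

Write $Y_r$ for the value of $Y$ at observation $r$, and $\bar Y=n^{-1}\sum_rY_r$. The $\pm\hat\mu_j$ are among the $\bar Y$, and $\hat\Sigma_{ij}=n^{-1}\sum_rX_{ri}X_{rj}-\hat\mu_i\hat\mu_j$. It therefore suffices to show that $\max_Y\bar Y=o_P(1)$.

Suppose that $s>1/2$ and $p=o(n^{2s-1})$. Let $a=\min(2s,2)$ and $b=(a-1)/2>0$. By (A1) and $|X_iX_j|\le(X_i^2+X_j^2)/2$, there is a constant $C$, independent of $n$ and $Y$, with

$$\mathbb E|Y|^a\le C,\qquad Y\le C+\max_{1\le j\le p}X_j^2. \tag{4}$$

For all real $x$ and all $t\ge1$,

$$\min(e^x,t)\le1+x+t|x|^a. \tag{5}$$

Indeed, for $|x|\le1$ we have $e^x\le1+x+x^2$, while for $|x|>1$ the right-hand side is at least $1+(t-1)|x|\ge t$.

Fix $\varepsilon>0$ and define

$$\lambda=\frac{\log n}{\varepsilon n},\qquad W_Y=\prod_{r=1}^n\min(e^{\lambda Y_r},n^b).$$

By independence, (5), (4) and $\mathbb EY=0$,

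$$\mathbb EW_Y\le(1+Cn^b\lambda^a)^n\le\exp\big(C\varepsilon^{-a}n^{-b}(\log n)^a\big)\to1.$$

Markov's inequality, applied to each $W_Y$ and to each $|X_{rj}|^{4s}$, now gives

$$\begin{aligned}
\mathbb P[W_Y>n^{4s}\text{ for some }Y]&=O(p^2n^{-4s})\to0,\\
\mathbb P[X_{rj}^2>b\varepsilon n-C\text{ for some }r,j]&=O(np\,n^{-2s})\to0.
\end{aligned}$$

Outside these two events, (4) shows that $Y_r\le b\varepsilon n$, that is, $e^{\lambda Y_r}\le n^b$, for all $Y$ and $r$. Consequently,

$$n^{\bar Y/\varepsilon}=\prod_{r=1}^n e^{\lambda Y_r}=W_Y\le n^{4s}\quad\text{for all }Y.$$

Thus $\mathbb P[\max_Y\bar Y\le4s\varepsilon]\to1$. Since $\varepsilon$ was arbitrary, the claim follows.

In the Gaussian case with $\log(p)/n\to0$, no cap is needed. The variances are bounded by (A1), and $|Y|\le\mathrm{const}+X_i^2+X_j^2$. Hence $\mathbb E[Y^2e^{\lambda_0|Y|}]\le D$ for some constants $\lambda_0,D>0$. For fixed $\lambda\in(0,\lambda_0]$, the bound $e^x\le1+x+x^2e^{|x|}$ gives $\mathbb Ee^{\lambda n\bar Y}\le e^{D\lambda^2n}$. By Markov's inequality,

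$$\mathbb P[\max_Y\bar Y>(D+1)\lambda]\le2(p+1)^2e^{-\lambda^2n}\to0,$$

and $\lambda$ can be taken arbitrarily small. □

**Proof of Proposition 3:** Each coefficient in (1) is a fixed function of a principal submatrix of $\Sigma$ of order 2 or 3. By (A1) and (A2), the submatrices of either order lie in a compact set

$$\big\{H=H^T;\ m\le H_{ii}\le M,\ |H_{ij}|\le\theta\sqrt{H_{ii}H_{jj}}\text{ for }i\ne j\big\},$$

where $0<m\le M<\infty$ and $\theta<1$ do not depend on $n$. The denominators in (1) are positive on this set. The functions are therefore defined and uniformly continuous on a compact neighborhood of it, and the first assertion follows from Proposition 2.

Taking absolute values and minima does not increase the largest error, so $\max_{i\ne j}|\hat\phi_{ij}-\phi_{ij}|=o_P(1)$. Under (A3), each $\phi_{ij}$ is either zero or at least $c$. The graphs $\hat G_{0-1}(K)$ and $G_{0-1}$ thus agree whenever this error is below $\min(K,c-K)$, an event whose probability tends to one. □
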